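# THE PRICE OF ONE ORDERING FOR MANY BUDGETS IN ATTENTION CORESETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One ranking of a key–value (KV) cache may have to serve several memory budgets and several prefixes. Anonymous (2026) constructs a ranking that gives attention coresets for all prefixes at dyadic budgets, and another that serves all budgets on the full cache. We show that these guarantees cannot be merged when pairs are unweighted and each budget is filled exactly. The price of a set of compression rates is governed by its Horton–Strahler order $s$, which is at most 2 for dyadic rates and $\Theta(\log n)$ for all rates. Fix the key dimension and a query radius $\rho\ge1$. For every space $W$ of matrix values, the optimal normalised root-mean-square error on sufficiently long caches is $\Theta(\omega(W)\sqrt s)$ once $s$ exceeds a threshold depending on $W$. Here $\omega(W)$ is the spectral width, and the constants do not depend on $W$. For generic $m\times m$ values and $n\ge\mathrm{poly}(m)$, the optimal normalised error over all budgets and prefixes is $\Theta(\sqrt{m\log n}+\log n)$, against $O(\sqrt m+\sqrt{\log n})$ for either earlier guarantee. The main tool is a version of Roth's theorem on irregularities of distribution that holds in every norm.

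## 1 INTRODUCTION

A transformer keeps a key and a value for every token it has read, and on long contexts this cache limits what can be served. A common remedy is to score the tokens and retain the highest scores (Zhang et al., 2023; Li et al., 2024). Scores are convenient because they can be reused. A request with less memory takes fewer tokens from the top, and a request that shares only part of the context ignores the later tokens. We ask what this reuse costs.

**Problem definition.** We use the model of Anonymous (2026). A cache is a sequence of $n\ge2$ keys $k_i\in\mathbb R^{d_k}$ with $\|k_i\|_2\le1$ and values $M_i$ with $\|M_i\|_F\le1$. The values lie in a nonzero subspace $W\subseteq\mathrm{Sym}(m)$. Queries satisfy $\|q\|_2\le\rho$, and $\rho\ge1$ throughout. For $S\subseteq[n]$ put

$$A_S(q)=\sum_{i\in S}e^{q^\top k_i}M_i,\qquad B_S(q)=\sum_{i\in S}e^{q^\top k_i},\qquad \mathrm{Attn}_S=A_S/B_S,$$

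with $\mathrm{Attn}_\emptyset=0$. The drift of a prefix is $\mu_\tau=\|\frac1\tau\sum_{i\le\tau}k_i\|_2$.

A *ranking* $\pi$ is an ordering of $[n]$. At *rate* $p\in(0,1)$ it retains the set $S_p$ of its first $\lceil pn\rceil$ entries. Its normalised error on the prefix $[\tau]$ is

$$\mathrm{loss}_\pi(p,\tau)=p\tau\,e^{-\rho\mu_\tau}\sup_{\|q\|_2\le\rho}\big\|\mathrm{Attn}_{S_p\cap[\tau]}(q)-\mathrm{Attn}_{[\tau]}(q)\big\|_{\rm op}.\tag{1}$$

On a centred prefix, loss $D$ means that a nominal size $p\tau=D/\varepsilon$ gives error $\varepsilon$. For a finite nonempty set of rates $\mathcal P\subset(0,1)$ we study

$$D_n(\mathcal P)=\sup_{\rm caches}\ \inf_{\text{random }\pi}\ \max_{p\in\mathcal P,\,\tau}\big(\mathbb E\,\mathrm{loss}_\pi(p,\tau)^2\big)^{1/2},\qquad D_n^{\rm all}=\sup_{\rm caches}\ \min_\pi\ \sup_{p\in(0,1),\,\tau}\mathrm{loss}_\pi(p,\tau).$$

The ranking may depend on the whole cache.

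**Budgets and prefixes.** The spectral width is $\omega(W)=\mathbb E\|G_W\|_{\rm op}$, where $G_W$ is standard Gaussian in $W$. Anonymous (2026) obtains loss

$$O\big(e^\rho(\omega(W)+\sqrt{d_k\log(1+\rho)}+\sqrt{\log n})\big)$$

in two settings. Corollary 4 of that paper covers all prefixes at the rates $2^{-j}$. Its Remark 7 covers all rates on the full centred cache. This leaves two questions. *Which sets of rates can one ranking serve on every prefix? And is the spectral width necessary for every value space?*

**Main results.** The first answer is a branching number of the set of rates.

**Definition 1 (Order).** Let $I\subseteq[0,1)$ be a half-open dyadic interval. If $|\mathcal P\cap I|\le1$, put $s(I)=|\mathcal P\cap I|$. Otherwise let $I',I''$ be its halves. Put $s(I)=s(I')+1$ if $s(I')=s(I'')$, and $s(I)=\max\{s(I'),s(I'')\}$ if not. The *order* of $\mathcal P$ is $s=s([0,1))$.

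Always $s\le1+\log_2|\mathcal P|$. Dyadic rates have order at most 2, and rates with at most $t$ nonzero binary digits have order at most $t+1$. The grid of spacing $2^{-t}$ has order $t$.

Let $\gamma$ be the smallest gap in $\mathcal P\cup\{0,1\}$. For an orthonormal basis $(E_a)$ of $W$, define

$$\sigma=\Big\|\sum_aE_a^2\Big\|_{\rm op}^{1/2},\qquad \kappa=\max_{M\in W,\ \|M\|_F=1}\|M\|_{\rm op},\qquad \Gamma=\omega(W)+\kappa\sqrt{d_k\log(1+\rho)}.$$

The number $\sigma$ does not depend on the basis, and $\kappa\le\min\{1,\sigma\}$. The letters $c,C$ denote positive absolute constants.

**Theorem 1 (Rankings of a given order).** *For every $\mathcal P$ there is a randomised rule that scores each pair on arrival and has the following property. For every cache fixed in advance, $p\in\mathcal P$, $\tau\in[n]$ and $u\ge0$,*

$$\Pr\big\{\mathrm{loss}_\pi(p,\tau)>Ce^\rho(\Gamma+\kappa u)\sqrt s\big\}\le6e^{-u^2}.$$

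*In particular, $D_n(\mathcal P)\le Ce^\rho\,\Gamma\sqrt s$.*

No ranking avoids the factor $\sqrt s$, even if it sees the whole cache.

**Theorem 2 (Lower bound).** *If $n\ge Ce^{2\rho}(\dim W+d_k)^2\gamma^{-4}$, then*

$$D_n(\mathcal P)\ge c\,e^\rho\big(\sigma+\kappa\sqrt{d_k}\big)\sqrt s.$$

Thus, for fixed $W,d_k,\rho$, a family of rate sets has $\sup_nD_n$ bounded exactly when its orders are bounded. The parameter $\sigma$ is comparable to $\omega(W)$ for vectors and for generic matrices, but it can be much smaller. At large order this gap closes for every $W$.

**Theorem 3 (The spectral width is necessary).** *For all $W,d_k,\rho$ there is $s_0$ such that, if $\mathcal P$ has order $s\ge s_0$, then for all sufficiently large $n$,*

$$D_n(\mathcal P)\ge c\,e^\rho\Big(\omega(W)+\kappa\sqrt{(d_k-1)\log(2+\rho/d_k)}\Big)\sqrt s.$$

The value term matches Theorem 1 for every $W$. The whole bound matches when $\rho=O(1)$, and also when $d_k\ge2$ and $\rho\ge d_k^2$.

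**Theorem 4 (All budgets and all prefixes).** *If $n\ge C\big(e^\rho(\dim W+d_k)\big)^4$, then*

$$c\,e^\rho\big(\sigma+\kappa\sqrt{d_k}+\kappa\sqrt{\log n}\big)\sqrt{\log n}\ \le\ D_n^{\rm all}\ \le\ Ce^\rho\big(\Gamma+\kappa\sqrt{\log n}\big)\sqrt{\log n}.$$

All three lower bounds hold on centred caches with $e^{\rho\mu_\tau}\le2$ for every $\tau$.

**Table 1:** Loss for fixed $d_k$ and $\rho$, with $n$ as in the theorems. The first column of bounds gives the upper bounds of Anonymous (2026). The other two are tight up to constants.

| Values | Dyadic rates, or full cache only | $D_n^{\rm all}$ | $D_n(\mathcal P)$ |
|---|---|---|---|
| Vectors in $\mathbb R^d$ | $\sqrt d+\sqrt{\log n}$ | $\sqrt{d\log n}+\log n$ | $\sqrt{ds}$ |
| Generic $m\times m$ | $\sqrt m+\sqrt{\log n}$ | $\sqrt{m\log n}+\log n$ | $\sqrt{ms}$ |
| Common range of dimension $r$ | $\sqrt r+\sqrt{\log n}$ | $\sqrt{r\log n}+\log n$ | $\sqrt{rs}$ |
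| Commuting $m\times m$ | $\sqrt{\log n}$ | $\log n$ | $\sqrt{s\log 2m}$, if $s\ge s_0$ |

Vectors are embedded as $\frac1{\sqrt2}\left[\begin{smallmatrix}0&v^\top\\v&0\end{smallmatrix}\right]$. In the four rows, $\sigma^2$ equals $d/2$, $(m+1)/2$, $(r+1)/2$ and $1$, and $\kappa\ge1/\sqrt2$.

## 2 THEORETICAL ANALYSIS

This section describes the arguments. Appendices A and B give the full proofs.

### 2.1 Preliminaries

A random vector $X$ is *$v$-subgaussian* if $\mathbb Ee^{\langle X,t\rangle}\le e^{v^2\|t\|_2^2/2}$ for all $t$. We write $\mathrm w(T)$ and $\mathrm{rad}(T)$ for the Gaussian width and the radius of a set.

Let $\|\cdot\|$ be a norm on $\mathbb R^N$ and $g$ a standard Gaussian vector. The *Gaussian Hessian* of the norm is

$$H=\mathbb E\big[\nabla\|g\|\;g^\top\big].$$

It is the Hessian at $0$ of the smooth convex function $v\mapsto\mathbb E\|v+g\|$. Hence it is symmetric and positive semidefinite, and it is diagonal in some orthonormal basis. By homogeneity, $\operatorname{tr}H=\mathbb E\|g\|$.

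### 2.2 Main challenges

**1) Halving pays for every binary digit.** If every class is halved repeatedly, the rate $1/3$ collects an error at each level, although a single rate has order 1. We instead cut at well-chosen rates and work inwards towards each cut.

**2) Orthogonality sees only Euclidean norms.** Roth's method bounds each coordinate of the error, which gives $\sigma$. To reach $\omega(W)$ we must rule out rankings that correlate the coordinates, possibly nonlinearly. This is a real obstacle. Diagonal matrices of Frobenius norm at most one have a signed sum of operator norm $O(1)$ (Guo et al., 2026), although their spectral width grows like $\sqrt{\log m}$.

**3) Attention is a ratio.** Its error does not directly measure a count. We fix the denominator with a long initial run of pairs of value zero.

### 2.3 Rankings from a hierarchy of cuts

A *hierarchy* starts from $[0,1)$ and repeatedly cuts one of the current intervals in two. If $J$ is cut at $y$, its *tent* $\Lambda_J$ is the piecewise linear function that equals 1 at $y$ and vanishes outside the interior of $J$.

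**Lemma 1 (Cuts).** *There is a finite hierarchy in which every $p\in\mathcal P$ is a cut point and satisfies $\sum_J\Lambda_J(p)^2\le5s$.*

*Proof sketch of Theorem 1.* Each pair descends the hierarchy, and each cut divides its pairs by an online subgaussian rounding. The error at rate $p$ is the sum of the rounding errors, weighted by the tents at $p$. It is therefore $C\sqrt s$-subgaussian.

### 2.4 Roth's theorem in every norm

A *Cantor tree* of depth $h$ is a family of distinct leaves $y(\beta)\in\mathcal P$, indexed by $\beta\in\{\pm1\}^h$, with the following property. For a node $\nu=(\beta_1,\dots,\beta_{l-1})$ with $1\le l\le h$, let $\delta_\nu$ be the diameter of the leaves below it. The leaves below $(\nu,-1)$ lie to the left of those below $(\nu,+1)$, and each of these two groups has diameter at most $\delta_\nu/3$.

**Lemma 2 (Cantor trees).** *If $s\ge7$, then $\mathcal P$ contains a Cantor tree of depth at least $s/9$ and diameter at most $1/8$.*

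A *probe stream* has $N$ types of items, integers $t_1,\dots,t_N\ge0$, and steps $x=0,\dots,2^L-1$. An item of type $a$ arrives at each positive step divisible by $2^{t_a}$. Let $(S_y)$ be sets of items that increase with $y$. Define $\Delta(x,y)\in\mathbb R^N$ by

$$\Delta_a(x,y)=\#\{\text{items of type }a\text{ in }S_y\text{ that arrive by step }x\}-y\lfloor x2^{-t_a}\rfloor .$$

With $x$ a uniform step and $y$ an independent uniform leaf, put

$$[F]^2=\tfrac12\,\mathbb EF(x,y)^2+\tfrac12\,\mathbb EF(2^L-1,y)^2.$$

**Lemma 3 (Irregularities of distribution).** *Fix a Cantor tree of depth $h\ge1$ and diameter at most $1/8$. Suppose that $2^{L-t_a}\ge K\gamma^{-2}$ for all $a$, where $K\ge1$. Every increasing family $(S_y)$ satisfies the following.*

*(a) $[\Delta_a]\ge c\sqrt h$ for every $a$.*

*(b) If $N=1$ and $t_1=0$, then $\max_{x,y}|\Delta_1(x,y)|\ge ch$.*

*(c) Let $t_a=a$, and let $\|\cdot\|$ be a norm with diagonal Gaussian Hessian. If $h$ and $K$ exceed a threshold depending only on the norm, then*

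$$\big[\|\Delta\|\big]\ge c\sqrt h\;\mathbb E\|g\|.$$

Parts (a) and (b) are the arguments of Roth (1954) and Halász (1981), carried out on a Cantor tree. Part (c) is the main new step. It applies to every norm after a rotation, and its constant is absolute.

*Proof sketch of (c).* Roth's method supplies one sign function for each level and type. We test $\Delta$ against an approximate gradient of the norm, evaluated at the normalised sum of these signs. Each Fourier mode of the test is close to two different products. One is a martingale in the branches $\beta_l$, and the other is a martingale in the digits of $x$. Using both shows that only the linear part $H$ of the test contributes to leading order.

### 2.5 Rankings are tight

Give type $a$ a key $k_a$ and a value $M_a$. Form a cache from $n_0$ copies of a pair $(k_0,0)$, followed by the $n_1$ items of the probe stream. Choose $k_0$ so that all the keys sum to zero, and let $\tau(x)$ be the length of the cache after step $x$. Put

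$$\mathsf N(v)=e^{-\rho}\sup_{\|q\|_2\le\rho}\Big\|\sum_av_ae^{q^\top k_a}M_a\Big\|_{\rm op}.$$

**Lemma 4 (From attention to counts).** *If $pn_0\ge3n_1e^{2\rho}$, then $e^{\rho\mu_\tau}\le2$ for all $\tau$, and every ranking satisfies*

$$\mathsf N(\Delta(x,p))\le4e^{-\rho}\,\mathrm{loss}_\pi(p,\tau(x))+3\kappa n_1^2e^{2\rho}/n_0 .$$

Theorems 2–4 follow by choosing the types so that $\mathsf N$ dominates a suitable norm.

## 3 RELATED WORK

**Attention coresets.** Liberty et al. (2026) and Cohen (2026) prove upper and lower bounds for one coreset of one cache. Anonymous (2026) introduces matrix values, the spectral width and the two orderings studied here. Its lower bound embeds a vector instance, so it does not address general $W$. We use its test sets together with Cohen's width estimate. Cohen also shows that one coreset needs no factor $\sqrt{\log(1+\rho)}$ in fixed dimension. By Theorem 3, this factor returns for rate sets of large order when $d_k\ge2$. Chen et al. (2026) and Gong et al. (2026) study streaming summaries, which need not be initial segments of one ranking.

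**Irregularities of distribution.** Roth (1954) proved the $\sqrt{\log n}$ bound for the $L^2$ discrepancy of planar point sets, and Schmidt (1972b) proved the $\log n$ bound for the maximum. Schmidt (1972a) and Tijdeman & Wagner (1980) showed that few anchored intervals can have small discrepancy. These are the scalar ancestors of our lower bounds. Halász (1981) brought real and imaginary Riesz products to the subject, and the imaginary product also underlies the central limit theorem of McLeish (1974). Definition 1 is the Horton–Strahler number of a dyadic tree. Up to normalisation, it is the splitting number that Bateman (2009) uses for directional maximal operators.

**Vector balancing.** Our signs come from Kulkarni et al. (2024), and bitwise rounding is due to Lovász et al. (1986). Repeated subgaussian splitting appears in Dwivedi & Mackey (2021) and Bansal & Jiang (2025). Dadush et al. (2018) compare balancing in general norms with Gaussian means up to polylogarithmic factors.

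## 4 DISCUSSION AND CONCLUSION

**Limitations.** The lower bounds concern unweighted pairs and budgets that are filled exactly. A system willing to leave half of a budget unused can round down to a dyadic rate. For general $\mathcal P$ we characterise the root-mean-square loss, not the maximum loss. The threshold $s_0$ is not explicit, and the upper bound is not claimed to run in polynomial time. Outside the regimes named after Theorem 3, the key terms may differ by a factor of up to $O(\sqrt{\log(1+\rho)})$.

**Conclusion.** Dyadic rates can be replaced at constant cost by exactly the rate sets of bounded order. Beyond these, the loss grows like the square root of the order, and at large order its value term is the spectral width for every value space.

## REFERENCES

Anonymous. Spectral attention coresets via vector balancing. Submitted to ICLR 2027, 2026.

N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. *SODA*, 2025.

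M. Bateman. Kakeya sets and directional maximal operators in the plane. *Duke Math. J.*, 147, 2009.

J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. arXiv:2609.06327, 2026.

D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

R. Dwivedi and L. Mackey. Kernel thinning. *COLT*, 2021.

A. Gong, A. M. Carrell, R. Dwivedi and L. Mackey. Express language modeling. arXiv:2606.10944, 2026.

S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

G. Halász. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2, 1981.

J. Kulkarni, V. Reis and T. Rothvoss. Optimal online discrepancy minimization. *STOC*, 2024.

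Y. Li et al. SnapKV: LLM knows what you are looking for before generation. *NeurIPS*, 2024.

E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7, 1986.

D. L. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.*, 2, 1974.

K. F. Roth. On irregularities of distribution. *Mathematika*, 1, 1954.

W. M. Schmidt. Irregularities of distribution VI. *Compositio Math.*, 24, 1972a.

W. M. Schmidt. Irregularities of distribution VII. *Acta Arith.*, 21, 1972b.

R. Tijdeman and G. Wagner. A sequence has almost nowhere small discrepancy. *Monatsh. Math.*, 90, 1980.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Zhang et al. H2O: Heavy-hitter oracle for efficient generative inference of large language models. *NeurIPS*, 2023.

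## A PROOFS OF THE UPPER BOUNDS

### A.1 External facts

**Fact 1 (Kulkarni et al., 2024).** *In every finite dimension there is a randomised online signing rule with the following property. For each fixed sequence of at most $n$ vectors in the Euclidean unit ball, every signed prefix sum is $C$-subgaussian.*

Their statement bounds the $\psi_2$ norm. Multiplying all signs by one fair sign centres the sums and gives this form.

**Fact 2 (Talagrand's comparison; Vershynin, 2018, §8.5–8.6).** *If $X$ is $v$-subgaussian and $T$ is bounded, then $\sup_{t\in T}|\langle X,t\rangle|\le Cv(\mathrm w(T)+u\,\mathrm{rad}(T))$ with probability at least $1-2e^{-u^2}$.*

**Fact 3 (Chevet's inequality; Vershynin, 2018, §8.7).** *For bounded sets, $\mathrm w(T\otimes T')\le C(\mathrm w(T)\,\mathrm{rad}(T')+\mathrm w(T')\,\mathrm{rad}(T))$.*

**Fact 4 (Cohen, 2026, §3.1 and Lemma B.3).** *Let $\psi(z)=\bigoplus_{j\ge0}z^{\otimes j}/\sqrt{j!}$, and put $\phi_0(k)=e^{-\rho/2}\psi(\sqrt\rho\,k)$ and $\Phi_0(q)=e^{\rho/2}\psi(q/\sqrt\rho)$. Then $\langle\Phi_0(q),\phi_0(k)\rangle=e^{q^\top k}$, and $\|\phi_0(k)\|\le1$ on the unit ball. The set $\mathcal Q=\{\Phi_0(q):\|q\|_2\le\rho\}$ has radius $e^\rho$ and width at most $Ce^\rho\sqrt{d_k\log(1+\rho)}$.*

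### A.2 Proof of Lemma 1

We construct, by induction on $s(I)$, a hierarchy inside each dyadic interval $I$ with the bound $5s(I)$. Nothing is needed when $s(I)=0$.

Otherwise descend from $I$, always entering a half of largest order, until the current interval contains exactly one rate $y^*$. Every half left behind has order at most $s(I)-1$.

Cut $I$ at $y^*$. On each side of $y^*$, list the halves left behind as $J_1,J_2,\dots$, outermost first, and cut them off in this order. Skip any cut at an existing endpoint. Then recurse inside each $J_i$.

At $y^*$, only the first of these tents can be nonzero. Now let $p\in J_i$. Both $p$ and $y^*$ lie in the parent of $J_i$, so $|p-y^*|\le2|J_i|$. For $l<i$, the cut removing $J_l$ is at distance at least $|J_{l+1}|\ge2^{i-l-1}|J_i|$ from $y^*$. Its tent at $p$ is therefore at most $\min\{1,2^{l+2-i}\}$.

The first cut and the cut removing $J_i$ contribute at most 1 each. All other tents, except those inside $J_i$, vanish at $p$. The sum of squares is at most

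$$2+1+\sum_{j\ge0}4^{-j}+5(s(I)-1)\le5s(I).\qquad\square$$

### A.3 Proof of Theorem 1

*The lift.* Let $X_i=\frac12(\phi_0(k_i)\otimes M_i,\ \phi_0(k_i),\ 1)$, so that $\|X_i\|\le1$. To work in finite dimension, truncate $\psi$ at a fixed degree for which every possible $X_i$ changes by at most $1/n$. Each error vector below then changes by at most 1, which the final bound absorbs.

*One cut.* Given $\alpha\in[0,1]$ and a fixed subsequence $P$, we choose $P'\subseteq P$ online so that

$$\sum_{i\in P\cap[\tau]}(\mathbf 1_{i\in P'}-\alpha)X_i\quad\text{is $C$-subgaussian for every }\tau.\tag{2}$$

Take $j_0$ with $2^{j_0}\ge n$. Give each item a weight by rounding $\alpha$ to an adjacent multiple of $2^{-j_0}$, independently and without bias. The resulting error is 1-subgaussian.

For $j=j_0,\dots,1$, pass the items whose weights are odd multiples of $2^{-j}$ to a fresh copy of the rule in Fact 1. Add $2^{-j}$ times the sign to each such weight. The final weights are 0 or 1, and they define $P'$.

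Given the earlier stages, stage $j$ has a fixed input, so its error is conditionally $C2^{-j}$-subgaussian. Multiplying the moment generating functions proves (2). An item can pass through all stages on arrival.

*The hierarchy.* Assign all pairs to $[0,1)$. When the hierarchy of Lemma 1 cuts $J=[a,b)$ at $y$, divide the pairs of $J$ by (2) with $\alpha=(y-a)/(b-a)$, sending $P'$ to the left. Call the resulting error $\eta_J(\tau)$. Rank the pairs by their final intervals from left to right, breaking ties by arrival.

For a cut point $y$, let $\tilde S_y$ be the set of pairs assigned to its left, and put

$$E(y,\tau)=\sum_{i\le\tau}(\mathbf 1_{i\in\tilde S_y}-y)X_i.$$

Then $E(0,\tau)=E(1,\tau)=0$, and the cut above gives

$$E(y,\tau)=(1-\alpha)E(a,\tau)+\alpha E(b,\tau)+\eta_J(\tau).$$

By induction, $E(p,\tau)=\sum_J\Lambda_J(p)\eta_J(\tau)$. Each $\eta_J(\tau)$ is $C$-subgaussian given all earlier cuts. By Lemma 1, $E(p,\tau)$ is $C\sqrt s$-subgaussian.

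*Read-off.* Write $S=S_p\cap[\tau]$, $A=A_{[\tau]}$ and $B=B_{[\tau]}$. Even when $S$ is empty,

$$\mathrm{Attn}_S-\mathrm{Attn}_{[\tau]}=\frac{(A_S-pA)-\mathrm{Attn}_S\,(B_S-pB)}{pB}.$$

We have $\|\mathrm{Attn}_S\|_{\rm op}\le\kappa$, and Jensen's inequality gives $B\ge\tau e^{-\rho\mu_\tau}$.

Let $E_A,E_B,E_N$ be the three blocks of $E$. The sets $S_p$ and $\tilde S_p$ are both initial segments of the ranking, so they differ in at most $1+2|E_N(p,n)|$ pairs. Let $\mathcal U$ be the projection onto $W$ of $\{\pm vv^\top:\|v\|_2=1\}$. It has width $\omega(W)$ and radius $\kappa$. We obtain

$$\mathrm{loss}_\pi(p,\tau)\le2\sup_{t\in\mathcal Q\otimes\mathcal U}\langle E_A(p,\tau),t\rangle+2\kappa\sup_{t\in\mathcal Q}|\langle E_B(p,\tau),t\rangle|+2\kappa e^\rho\big(1+2|E_N(p,n)|\big).$$

By Facts 3 and 4, $\mathcal Q\otimes\mathcal U$ has width at most $Ce^\rho\Gamma$ and radius $\kappa e^\rho$. Apply Fact 2 to each of the three terms, noting that $\kappa\le C\Gamma$. This proves the tail bound, and integration gives the bound on $D_n(\mathcal P)$. $\square$

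### A.4 The upper bound in Theorem 4

Replacing $p$ by $\lceil pn\rceil/n$ leaves $S_p$ unchanged and does not decrease (1). It therefore suffices to treat $\mathcal P=\{1/n,\dots,(n-1)/n\}$, which has order at most $1+\log_2n$. Apply Theorem 1 with $u^2=\log(12n^2)$ and take a union bound over $(p,\tau)$. $\square$

## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Lemma 2

Definition 1 has two immediate consequences.

1. Some half of $I$ has order at least $s(I)-1$.
2. If $s(I)\ge2$, then $I$ contains a dyadic interval whose halves both have order $s(I)-1$.

We show that $s(I)\ge3h+1$ gives a Cantor tree of depth $h$ in $I$. For $h=0$, take any rate in $I$.

For $h\ge1$, apply property 2 to $I$ and then to each of the two resulting halves. This gives disjoint intervals $I_1,I_2$ whose four halves have order $s(I)-2$. Assume $|I_1|\ge|I_2|$. Take the half of $I_1$ farther from $I_2$ and either half of $I_2$, and apply property 1 to both.

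The resulting intervals have order at least $s(I)-3$ and length at most $|I_1|/4$. Their distance is at least $|I_1|/2$. By induction each contains a tree of depth $h-1$. Each of these trees has diameter at most half the distance between them, so together they form a tree of depth $h$.

Finally, property 1 gives an interval of length $1/8$ and order at least $s-3$. It contains a tree of depth $\lfloor(s-4)/3\rfloor$, which is at least $s/9$ for $s\ge7$. $\square$

### B.2 Proof of Lemma 3(a) and (b)

*Overfull strips.* Let $y_0$ and $y_1$ be the smallest and largest leaves below a node $\nu$. The *strip* of $\nu$ is $S_{y_1}\setminus S_{y_0}$. Suppose it has more than $2\delta_\nu2^{L-t_a}$ items of type $a$. Then

$$\Delta_a(2^L-1,y_1)-\Delta_a(2^L-1,y_0)\ge\delta_\nu2^{L-t_a}\ge K/\gamma.$$

Since $h\le2^h\le1/\gamma$, this gives $\max|\Delta_a|\ge h/2$ and $[\Delta_a]^2\ge K^2h/4$. These bounds prove (a) for this type, as well as (b), and (c) when $K$ is large. We may thus assume that no strip is overfull for the types under consideration.

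*Increments.* Decomposing along the branches gives

$$\Delta(x,y(\beta))=\bar\Delta(x)+\sum_{l=1}^h\beta_lf_l,$$

where $f_l\in\mathbb R^N$ depends only on $x$ and on $\nu=(\beta_1,\dots,\beta_{l-1})$. The summands are orthogonal. If $y^\pm$ are uniform leaves below $(\nu,\pm1)$, then

$$2f_{l,a}(x)=\sum_{i\text{ of type }a\text{ arriving by step }x}(\theta_i-b_\nu),$$

where $\theta_i=\Pr\{i\in S_{y^+}\setminus S_{y^-}\}$ and $b_\nu=\mathbb E(y^+-y^-)$. The number $\theta_i\in[0,1]$ vanishes outside the strip, and $\delta_\nu/3\le b_\nu\le\delta_\nu$.

Choose the integer $j_l=j_l(\nu)\ge0$ with $1/16<2^{j_l}\delta_\nu\le1/8$. Diameters shrink by a factor of at least 3 at each level, so $j_1<j_2<\cdots<j_h$ along every branch. Also $j_l+t_a<L$.

Let $r_j(x)\in\{\pm1\}$ encode the binary digit of $x$ of weight $2^j$. Let $\mathcal F_j$ be generated by the digits of index at least $j$. For $j\ge0$, its atoms are the dyadic windows of length $2^j$. The total variation of $f_{l,a}$ in $x$ is at most $2\delta_\nu2^L$. Averaging its oscillation over the $2^{L-j}$ windows gives

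$$\mathbb E_x\big|f_{l,a}-\mathbb E_x[f_{l,a}\mid\mathcal F_j]\big|\le2^{j-j_l}.\tag{3}$$

For $j<0$ the left side is zero, so (3) still holds.

*Roth's functions.* Put $j=j_l+t_a$. There are $2^{L-j-1}$ windows of length $2^{j+1}$, and the strip has at most $2^{L-j-2}$ items of type $a$. Hence at least half of the windows contain none. On such a window, $2f_{l,a}(x)$ is a constant minus $b_\nu\lfloor x2^{-t_a}\rfloor$, so

$$\big|\mathbb E_x[f_{l,a}r_j\mid\mathcal F_{j+1}]\big|=b_\nu2^{j_l}/4\ge1/192.$$

Define $u_{l,a}=r_j\operatorname{sign}\mathbb E_x[f_{l,a}r_j\mid\mathcal F_{j+1}]$, with $\operatorname{sign}0=1$. Then

$$\mathbb E_x[f_{l,a}u_{l,a}]\ge c_0:=1/384.\tag{4}$$

Put $z_{l,a}=\beta_lu_{l,a}$. These signs have two descriptions:

- **(P1)** $z_{l,a}$ is $\beta_l$ times a function of $x$ and $\beta_1,\dots,\beta_{l-1}$.
- **(P2)** For fixed $\beta$, $z_{l,a}$ is $r_{j_l+t_a}$ times a function of the higher digits of $x$.

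*Part (a).* By orthogonality and (4), $\mathbb E\Delta_a^2\ge\sum_l\mathbb Ef_{l,a}^2\ge c_0^2h$.

*Part (b).* Drop the index $a$. Let $\lambda=c_0/8$ and $R_l=\prod_{l'\le l}(1+\lambda z_{l'})$. By (P1), this is a positive martingale of mean 1 for each $x$. Therefore $\mathbb E|R_h-1|\le2$ and

$$\mathbb E[\Delta(R_h-1)]=\lambda\sum_l\mathbb E[f_lu_lR_{l-1}].$$

Expand

$$R_{l-1}-1=\sum_{l'<l}\lambda z_{l'}\prod_{l'<l''<l}(1+\lambda z_{l''}).$$

By (P2), the term $l'$, multiplied by $u_l$, has mean zero given $\beta$ and $\mathcal F_{j_{l'}+1}$. By (3), its correlation with $f_l$ is at most $\lambda((1+\lambda)/2)^{l-l'-1}$ in absolute value. These bounds sum to at most $4\lambda=c_0/2$. With (4), we get

$$2\max|\Delta|\ge\mathbb E[\Delta(R_h-1)]\ge\lambda c_0h/2.\qquad\square$$

### B.3 Proof of Lemma 3(c)

We keep the notation above, with $t_a=a$. Constants in $O(\cdot)$ may depend on the norm, and hence on $N$, but on nothing else. The symbol $\|\cdot\|_{L^2}$ denotes root-mean-square Euclidean length over $(x,\beta)$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors.

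Fix $A$ with $\|v\|_2\le A\|v\|$ for all $v$, and put $V=(\mathbb E\|\Delta\|^2)^{1/2}$. Orthogonality and Cauchy–Schwarz give

$$h^{-1/2}\sum_l\|f_l\|_{L^2}\le\|\Delta\|_{L^2}\le AV.\tag{5}$$

*Step 1: a bounded test function.* The gradient of the norm takes values in the dual unit ball. Restrict it to a large cube, extend it periodically, and take a Fejér mean. This gives trigonometric polynomials with values in the dual ball that approximate the gradient in Gaussian $L^2$. Fix one, $\varphi(v)=\sum_\xi c_\xi e^{\mathrm i\langle\xi,v\rangle}$, such that

$$H':=\mathbb E[\varphi(g)g^\top]=\sum_\xi\mathrm i\,e^{-\|\xi\|_2^2/2}c_\xi\xi^\top\quad\text{satisfies}\quad\|H'-H\|_{\rm op}\le\frac1{A\sqrt N}.\tag{6}$$

This choice depends only on the norm.

*Step 2: two factorisations.* Let $Z=h^{-1/2}\sum_lz_l$. For each of the finitely many frequencies $\xi$, put

$$R_l^\xi=\prod_{l'\le l}\big(1+\mathrm i\,h^{-1/2}\langle\xi,z_{l'}\rangle\big).$$

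These products are bounded by $O(1)$. Let $\mathcal G_l$ be generated by $\beta$ and the digits of $x$ of index at least $j_l-\lceil\log_2h\rceil$. We claim that

$$\big\|R_h^\xi-e^{\mathrm i\langle\xi,Z\rangle+\|\xi\|_2^2/2}\big\|_{L^2}=O(h^{-1/2}),\tag{7}$$

$$\big\|\mathbb E[R_{l-1}^\xi\mid\mathcal G_l]-1\big\|_{L^2}=O(h^{-1/2}\log h)\quad\text{uniformly in }l.\tag{8}$$

Fix $l_0\le h$, and consider the terms $w_{l,a}=h^{-1/2}\xi_az_{l,a}$ with $l\le l_0$. Partition them in any way into groups $G$ of size at most $N$. Since $\log(1+\mathrm it)=\mathrm it+t^2/2+O(|t|^3)$,

$$\prod_G\Big(1+\mathrm i\sum_{w\in G}w\Big)=\exp\Big(\mathrm i\sum w+\frac{l_0\|\xi\|_2^2}{2h}+Q+O(h^{-1/2})\Big).\tag{9}$$

Here $Q$ is the sum of $ww'$ over unordered pairs of distinct terms in a common group. Pointwise, $Q=O(1)$. We use two partitions.

- **By level.** The product is $R_{l_0}^\xi$, and $Q=h^{-1}\sum_{a<b}\xi_a\xi_b\sum_{l\le l_0}z_{l,a}z_{l,b}$. Fix $\beta$ and $a<b$. By (P2), $z_{l,a}z_{l,b}$ is $r_{j_l+a}$ times a function of higher digits. These functions are orthonormal as $l$ varies, so $\|Q\|_{L^2}=O(h^{-1/2})$.

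- **By digit.** Group the terms according to $j_l+a$, and call the product $\tilde R_{l_0}^\xi$. A group contains at most one term of each type and at most one of each level. Collect the pairs in $Q$ by their larger level $l$. The numbers $j_1,\dots,j_l$ depend only on $\beta_1,\dots,\beta_{l-1}$. By (P1), the contribution of level $l$ is therefore $\beta_l$ times a function of $(x,\beta_1,\dots,\beta_{l-1})$ of size $O(1/h)$. These contributions are orthogonal, so again $\|Q\|_{L^2}=O(h^{-1/2})$.

The first partition with $l_0=h$ proves (7). Comparing the two partitions in (9) gives

$$\|R_{l-1}^\xi-\tilde R_{l-1}^\xi\|_{L^2}=O(h^{-1/2}).$$

For fixed $\beta$, the factor of $\tilde R_{l-1}^\xi$ belonging to digit $j$ is $1+r_jF_j$, where $F_j$ depends only on higher digits. Averaging over the digits outside $\mathcal G_l$, lowest first, removes their factors. Every digit that has a factor is below $j_l+N$. Hence at most $\lceil\log_2h\rceil+N$ factors remain, each equal to $1+O(h^{-1/2})$. This proves (8).

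*Step 3: pairing with the discrepancy.* Define

$$Y=\sum_\xi c_\xi e^{-\|\xi\|_2^2/2}(R_h^\xi-1).$$

By (7), $Y$ is within $O(h^{-1/2})$ in $L^2$ of $\varphi(Z)-\mathbb E\varphi(g)$, whose dual norm is at most 2. Therefore

$$|\mathbb E\langle\Delta,Y\rangle|\le\big(2+O(h^{-1/2})\big)V.\tag{10}$$

On the other hand, $R_l^\xi$ is a martingale in $\beta$ by (P1), so

$$\mathbb E\langle\Delta,Y\rangle=h^{-1/2}\sum_l\sum_\xi\mathrm i\,e^{-\|\xi\|_2^2/2}\,\mathbb E\big[\langle f_l,c_\xi\rangle\langle\xi,u_l\rangle R_{l-1}^\xi\big].\tag{11}$$

We now replace $R_{l-1}^\xi$ by 1. Split $f_l$ into $\mathbb E[f_l\mid\mathcal G_l]$ and a remainder. By (3), the remainder has $L^1$ norm $O(1/h)$. The vector $u_l$ is $\mathcal G_l$-measurable, so (8) controls the other part. The replacement thus changes each expectation in (11) by

$$O\big(h^{-1}+h^{-1/2}\log h\;\|f_l\|_{L^2}\big).$$

Summing and using (5), we find

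$$\mathbb E\langle\Delta,Y\rangle=h^{-1/2}\sum_l\mathbb E\langle f_l,H'u_l\rangle+O\big((1+V)h^{-1/2}\log h\big).$$

Since $\|u_l\|_2=\sqrt N$, equations (5) and (6) show that replacing $H'$ by $H$ costs at most $V$. The matrix $H$ is diagonal with nonnegative entries, so (4) gives

$$\mathbb E\langle f_l,Hu_l\rangle\ge c_0\operatorname{tr}H=c_0\,\mathbb E\|g\|.$$

Together with (10), this yields $(3+o(1))V\ge c_0\sqrt h\,\mathbb E\|g\|-o(1)$ as $h\to\infty$. The error terms depend only on $h$ and the norm. For large $h$ we conclude that $V\ge\frac14c_0\sqrt h\,\mathbb E\|g\|$. Finally, $[\|\Delta\|]\ge V/\sqrt2$. $\square$

### B.4 Proof of Lemma 4

Centring gives $\|k_0\|_2\le n_1/n_0$ and $\mu_\tau\le n_1/n_0$ for every $\tau$. The hypothesis implies $e^{2\rho n_1/n_0}\le2$. Hence $e^{\rho\mu_\tau}\le2$, and the weight $w_0=e^{q^\top k_0}$ satisfies

$$e^{-\rho}\le w_0\le2e^{-\rho\mu_\tau}.\tag{12}$$

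Put $\tau=\tau(x)$, $S=S_p\cap[\tau]$, $A=A_{[\tau]}$ and $B=B_{[\tau]}$. Since $|S_p|=\lceil pn\rceil$, the number of initial pairs in $S$ is within $2n_1$ of $pn_0$. Therefore

$$|B_S-pB|\le3n_1e^\rho,\qquad 0<B_S\le2pn_0w_0,\qquad\|\mathrm{Attn}_{[\tau]}\|_{\rm op}\le\kappa n_1e^{2\rho}/n_0.$$

The initial pairs have value zero, so

$$\sum_a\Delta_a(x,p)e^{q^\top k_a}M_a=A_S-pA=B_S\big(\mathrm{Attn}_S-\mathrm{Attn}_{[\tau]}\big)+\mathrm{Attn}_{[\tau]}(B_S-pB).$$

Take operator norms, and use (12) and $n_0\le\tau$. $\square$

### B.5 Proof of Theorem 2

Take all $t_a=0$ and $\gamma^{-2}\le2^L<2\gamma^{-2}$. We first find a distribution on pairs $(x,p)$, independent of the ranking, under which

$$\mathbb E\,\Delta_a(x,p)^2\ge cs\quad\text{for every ranking and every }a.\tag{13}$$

For $s\ge7$, use Lemmas 2 and 3(a). For $s\le6$, fix any $p\in\mathcal P$ and take $x$ uniform. Since $\Delta_a(x,p)\in\mathbb Z-px$,

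$$2\pi^2\,\mathbb E\Delta_a^2\ge1-\mathbb E\cos(2\pi px)\ge1-\frac1{2^L\sin\pi p}\ge\frac12.$$

We apply (13) to two caches.

*The value term.* Choose a unit vector $v$ with $\sum_a\|E_av\|_2^2=\sigma^2$. Let $(M_a)$ be an orthonormal basis of $W$ that diagonalises the quadratic form $M\mapsto\|Mv\|_2^2$. Give every type the key $e_1$. Then

$$\mathsf N(\Delta)^2\ge\Big\|\sum_a\Delta_aM_av\Big\|_2^2=\sum_a\Delta_a^2\|M_av\|_2^2.$$

The mean of the right side is at least $cs\sigma^2$.

*The key term.* For $d_k=1$ this term is covered by $\sigma\ge\kappa$. Otherwise we move the test of Cohen (2026, Proposition 1.5) to a small spherical cap. Take $N=d_k-1$ types with a common value of operator norm $\kappa$. Use the keys and queries

$$k_a=\big(\sqrt{1-1/\rho},\ \rho^{-1/2}e_a\big),\qquad q_\pm=\big(\rho\sqrt{1-1/\rho},\ \pm\sqrt\rho\,\zeta\big).$$

For $\Delta\ne0$, choose $\sinh\zeta_a=\Delta_a/\|\Delta\|_2$. Then $\|\zeta\|_2\le1$, so both queries are admissible, and $q_\pm^\top k_a=\rho-1\pm\zeta_a$. Taking half the difference of the two sums gives $\mathsf N(\Delta)\ge\kappa\|\Delta\|_2/e$. Hence $\mathbb E\,\mathsf N(\Delta)^2\ge cs\kappa^2d_k$.

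*Conclusion.* In both caches, $n_1\le2(\dim W+d_k)\gamma^{-2}$. Put $n_0=n-n_1$. If the constant in the hypothesis on $n$ is large, Lemma 4 applies and its additive term is an arbitrarily small constant multiple of $\kappa$. Both lower bounds on the root mean square of $\mathsf N(\Delta)$ are at least $c\kappa$, so this term is absorbed.

On the harder of the two caches, every ranking thus has mean squared loss at least $ce^{2\rho}(\sigma+\kappa\sqrt{d_k})^2s$ under a fixed distribution on $(p,\tau)$. For a random ranking, average over $\pi$ and choose the worst $(p,\tau)$. $\square$

### B.6 Proof of Theorem 3

Use the tree of Lemma 2 and a probe stream with $t_a=a$. Take $s_0$ and $L$ large enough for Lemma 3(c) to apply to the two norms below. The additive term in Lemma 4 tends to zero as $n\to\infty$. By the averaging argument of B.5, it suffices to bound $[\mathsf N(\Delta)]$ from below.

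*The value term.* Let $(M_a)$ be an orthonormal eigenbasis of the Gaussian Hessian of $(W,\|\cdot\|_{\rm op})$. Give every type the key $e_1$. Then $\mathsf N(v)=\|\sum_av_aM_a\|_{\rm op}$ has diagonal Gaussian Hessian and Gaussian mean $\omega(W)$. Lemma 3(c) gives

$$[\mathsf N(\Delta)]\ge c\,\omega(W)\sqrt s.$$

*The key term.* Put $\chi=\rho/d_k$. If $d_k=1$ or $\chi\le2$, Theorem 2 suffices. Otherwise let $\delta=\chi^{-1/4}$ and $N=\lceil\delta^{-(d_k-1)}\rceil$. By volume comparison, the unit ball of $\mathbb R^{d_k-1}$ contains $N$ points at pairwise distance at least $\delta$. Lift them to the upper hemisphere to obtain unit keys $k_a$ with at least the same separation. Since $\log\chi\le2(\sqrt\chi-1)$,

$$\sum_{b\ne a}e^{\rho(k_a^\top k_b-1)}\le(N-1)e^{-\rho\delta^2/2}\le\exp\Big(\frac{d_k}4\log\chi-\frac{d_k}2\sqrt\chi\Big)\le\frac1e.$$

Give all types a common value of operator norm $\kappa$. The queries $\rho k_a$ show that $\mathsf N(v)\ge\frac12\kappa\|v\|_\infty$. The norm $\ell_\infty$ has diagonal Gaussian Hessian by sign symmetry, and $\mathbb E\|g\|_\infty\ge c\sqrt{\log N}$. Lemma 3(c) gives

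$$[\mathsf N(\Delta)]\ge c\kappa\sqrt{s(d_k-1)\log(2+\chi)}.$$

The harder of the two caches proves the theorem. $\square$

### B.7 The lower bound in Theorem 4

Let $t=\lfloor\frac18\log_2n\rfloor$ and $\mathcal P=\{i2^{-t}:0<i<2^t\}$. This set has order $t$ and satisfies $\gamma^{-4}\le\sqrt n$. For a large enough constant, the hypothesis of Theorem 4 implies both $t\ge7$ and the hypothesis of Theorem 2. Hence

$$D_n^{\rm all}\ge D_n(\mathcal P)\ge ce^\rho\big(\sigma+\kappa\sqrt{d_k}\big)\sqrt{\log n}.$$

Next take a single type, with key $e_1$, a value of operator norm $\kappa$, $t_1=0$, and $L$ as in B.5. Then $\mathsf N(\Delta)=\kappa|\Delta_1|$. By Lemmas 2 and 3(b), every ranking has $|\Delta_1(x,p)|\ge c\log n$ for some step $x$ and some $p\in\mathcal P$. Lemma 4 gives $D_n^{\rm all}\ge ce^\rho\kappa\log n$. The larger of the two bounds is at least half their sum. $\square$
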